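\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Cube-Root Law for Two-Timescale Federated Learning with Parameter and Subspace Freezing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two-timescale federated learning (FL) saves energy by freezing a fraction $\gamma$ of the model for a frame of $T$ rounds. The frozen values go stale in the meantime, and existing guarantees do not say how large $\gamma$ and $T$ may be before training slows down. We answer this question for convex losses when the network and the model are large. For smooth losses, the best error attainable in $K$ frames has order $(KT)^{-2}+\min\{K^{-2},\frac{\gamma}{1-\gamma}K^{-3}\}$. At any fixed freezing percentage, an optimal run of $S$ rounds therefore needs only about $S^{2/3}$ frames. For nonsmooth losses it needs only about $S^{1/3}$. Our scheme gives each device one random subspace for the whole of training and pads its freezing error to a constant size, so that the devices jointly evaluate a single smoothed loss. It requires no similarity between local datasets, and a lower bound for all adaptive schemes matches it up to a constant factor. We also prove that freezing individual parameters cannot attain this rate. For smooth losses, every such rule, including any rule based on parameter stability, has worst-case error of order at least $\gamma K^{-2}$.
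\end{abstract}

\section{Introduction}
Federated learning (FL) trains a shared model on data that remain on mobile devices \cite{mcmahan}. Exchanging a large model in every round drains their batteries, and one remedy is to hold most of the model fixed for a while. Chen \emph{et al.} \cite{chen} freeze the parameters that appear to have stabilized. Ouyang, Liu, and Liu \cite{ouyang} develop this idea into a two-timescale design for wireless networks. Each device freezes a fraction $\gamma$ of its parameters for a frame of $T$ slots, while power control acts slot by slot. Their analysis assumes that the gap caused by freezing is bounded by a constant, and it yields an error floor that is proportional to $\gamma$ and does not involve $T$. The basic question about the design thus remains open: how much of the model can be frozen, and for how long, without slowing training down?

Related methods do not settle this question. Accelerated random subspace methods draw a new subspace at every step \cite{omiya}. Low-rank training often keeps a subspace for several steps \cite{li,lou}, but guarantees such as that of \cite{lou} count progress by the number of restarts. The methods of \cite{gruntkowska,begunov} alternate full synchronizations with compressed updates that differ across devices. They redraw their compressors in every round, and their downlink gains require additional structure, such as a slowly varying Hessian. For nonconvex losses and random sparsification, some such structure is necessary \cite{tyurin}. To our knowledge, no result shows that a frame with a fixed freezing percentage can be worth more than a constant number of optimal full-model steps for general convex losses.

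Long frames face two obstacles. (1) A device can follow the global model only along its active directions, and its error grows with the distance traveled. (2) The later iterates of a frame depend on those directions, so the error cannot be treated as fresh noise.

In this paper, we overcome both obstacles and determine the exact limit. Let $\omega=\gamma/(1-\gamma)$, and let $\kappa$ be the normalized inverse accuracy, so that unfrozen training needs about $\kappa^{1/2}$ rounds for smooth losses and $\kappa^2$ rounds for nonsmooth losses. Our contributions are the following.
\begin{itemize}
\item With many devices, we retain these round counts using only $O(1+(\omega\kappa)^{1/3})$ and $O(1+(\omega\kappa^2)^{1/3})$ frames, respectively. Each device trains in one fixed random subspace, and the local data may be arbitrarily heterogeneous.
\item We prove matching lower bounds for all randomized and adaptive schemes. This gives the minimax error as a function of $K$, $T$, and $\gamma$, without logarithmic gaps, and the freezing percentage that minimizes the communication load.
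\item We show that what is frozen matters. If individual parameters are frozen, smooth losses require $\Omega(\sqrt{\gamma\kappa})$ frames under every selection rule. At a fixed $\gamma$, this is the same order as refreshing the whole model in every round.
\end{itemize}

Several ingredients come from earlier work. Randomized smoothing \cite{duchi} was combined with local models and acceleration in \cite{bubeck,resque} to reduce the depth of parallel optimization. The exponent $2/3$ is that of ball optimization oracles \cite{ball}, and our outer loop is a simple variant of the momentum damping in \cite{damping}. Compression error was used as smoothing noise in \cite{hegazy}. Our hard instances build on Nemirovski's chain \cite{nemirovski}, smoothing by infimal convolution \cite{guzman}, dead zones \cite{woodworth}, and the wall of \cite{bubeck}. The new steps are the padding that turns a fixed subspace into a ball oracle, and walls that constrain queries lying in unbounded subspaces.

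Section~\ref{sec:model} describes the model. Section~\ref{sec:main} states the convergence results and the load minimization problem. Section~\ref{sec:solution} constructs and analyzes the scheme, and Section~\ref{sec:conclusion} discusses its scope. The lower bounds are proved in the Appendix.

\section{System Model}\label{sec:model}
This section defines the schemes that we compare and their cost. Norms are Euclidean, and $\mathcal B(y,r)$ is the closed ball with center $y$ and radius $r$. The symbols $C$ and $c$ denote positive absolute constants that may change from line to line.

\subsection{Two-Timescale FL Structure}
A server and $N$ devices minimize
\begin{align}
F(w)=\frac1N\sum_{n=1}^N F_n(w),\qquad w\in\mathbb R^D,
\end{align}
where $F_n$ is the loss of device $n$. As in \cite{ouyang}, a communication round is called a slot, and consecutive slots are grouped into frames. Fix a freezing percentage $\gamma\in(0,1)$ and put
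\begin{align}
\omega=\frac{\gamma}{1-\gamma},\qquad q=\min\{\gamma,1-\gamma\}.
\end{align}

\begin{definition}[Freezing scheme]\label{def:scheme}
At the start of frame $k$, the server chooses for each device an anchor $a_n^k\in\mathbb R^D$ and an active subspace $E_n^k$ of dimension at most $(1-\gamma)D$.
\begin{itemize}
\item In the first slot of the frame, called the open slot, device $n$ receives $a_n^k$ and uploads $\nabla F_n(a_n^k)$.
\item In each later slot, called a frozen slot, the server chooses a local model $\tilde w_n\in a_n^k+E_n^k$. The device uploads the projection of $\nabla F_n(\tilde w_n)$ onto $E_n^k$.
\end{itemize}
All choices may be randomized and may depend on earlier uploads. The scheme has at least one frame and has fixed limits on its numbers of frames and slots. It ends by returning a model $\hat w$.
\end{definition}

A scheme is \emph{$\epsilon$-accurate} if $F(\hat w)-\min F\le\epsilon$ with probability at least $1/2$ on every admissible problem.

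We speak of \emph{parameter freezing} when each $E_n^k$ is spanned by coordinate axes. This covers masks chosen from stability scores, with frozen values kept from the start of the frame, as in \cite{ouyang}. The general case is \emph{subspace freezing}. It amounts to parameter freezing after an orthogonal change of basis at each device.

\subsection{Communication Model}
An open slot carries $D$ numbers per device in each direction, and a frozen slot carries at most $(1-\gamma)D$. We do not charge for describing the subspaces, which in our scheme come from a shared random seed. A scheme with $K$ frames and $T_{\rm tot}$ slots is charged the normalized load
\begin{align}\label{eq:load}
\mathcal L=K+(1-\gamma)(T_{\rm tot}-K).
\end{align}
At a fixed transmission rate and power, the communication energy of a device is proportional to $\mathcal L$. Links are reliable except in Corollary~\ref{cor:outage}, which treats outages.

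\section{Convergence Analysis and Problem Formulation}\label{sec:main}
We first give matching bounds on the number of frames. We then use them to optimize the freezing percentage.

\subsection{Convergence Analysis}
A problem is admissible if it satisfies the following two assumptions.

\begin{assumption}[Regularity]\label{as:reg}
Each $F_n$ is convex. For a given $\nu\in\{0,1\}$ and all $w,u\in\mathbb R^D$,
\begin{align}
\|\nabla F_n(w)-\nabla F_n(u)\|\le L\|w-u\|^{\nu}.
\end{align}
For $\nu=0$, the right-hand side is $L$, the bound holds for all subgradients, and each device uses a fixed measurable subgradient selection.
\end{assumption}

\begin{assumption}[Initial distance]\label{as:dist}
The loss $F$ has a minimizer $w^*$ with $\|w^*\|\le R$.
\end{assumption}

The case $\nu=1$ describes smooth losses. The case $\nu=0$ includes all $L/2$-Lipschitz convex losses. Nothing is assumed about the similarity of the $F_n$. For $0<\epsilon\le LR^{1+\nu}$, define
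\begin{align}
\kappa=\frac{LR^{1+\nu}}{\epsilon},\qquad S=\kappa^{\frac{2}{1+3\nu}},\qquad \Lambda=\kappa^{\frac1{1+\nu}}.
\end{align}
Thus $S=\Lambda=\sqrt\kappa$ for smooth losses, while $S=\kappa^2$ and $\Lambda=\kappa$ for nonsmooth losses. The accelerated gradient method and the subgradient method, respectively, reach accuracy $\epsilon$ in $O(S)$ open slots \cite{nesterov}. Our main result shows that almost all of these slots can be frozen.

\begin{theorem}[Achievability]\label{th:upper}
Suppose that
\begin{align}\label{eq:many}
\min\{N,D\}\ge C\Lambda^2q^{-3}\log(2\Lambda/q).
\end{align}
Then Algorithm~\ref{alg} uses
\begin{align}
K\le 1+C(\omega\Lambda^2)^{1/3}
\end{align}
frames and at most $2K+CS$ slots. It returns a model with $F(\hat w)-F(w^*)\le\epsilon$ with probability at least $1-e^{-D}$. Each device keeps the same active subspace in all frames.
\end{theorem}
\begin{proof}
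See Section~\ref{sec:perf}.
\end{proof}

For the converse results, let $Q$ bound the total number of gradient evaluations of a scheme, and assume that
\begin{align}\label{eq:dim}
D\ge CS^8q^{-3}\log(2SQ).
\end{align}

\begin{theorem}[Converse]\label{th:lower}
Under \eqref{eq:dim}, every $\epsilon$-accurate scheme has
\begin{align}
K\ge c\min\{S,(\omega\Lambda^2)^{1/3}\}.
\end{align}
\end{theorem}
\begin{proof}
See Appendix D.
\end{proof}

\begin{theorem}[Converse for parameter freezing]\label{th:coord}
Let $\nu=1$. Under \eqref{eq:dim}, every $\epsilon$-accurate parameter freezing scheme has $K\ge c\sqrt{\gamma\kappa}$.
\end{theorem}
\begin{proof}
See Appendix E.
\end{proof}

Both converses hold even if all devices share one loss, upload full gradients and loss values in every slot, and take local steps inside their active subspaces. The obstacle is therefore the staleness of the frozen values alone.

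Any scheme can also be viewed as one in which each slot is a frame. Theorem~\ref{th:lower} with $\omega=S^3/\Lambda^2$ then recovers the known fact that, in high dimension,
\begin{align}\label{eq:slots}
T_{\rm tot}\ge cS
\end{align}
despite the parallelism of the devices \cite{nemirovski,bubeck}.

\begin{corollary}[Minimax error]\label{cor:minimax}
Let $\mathcal E$ be the infimum of the accuracies attainable with $K$ frames of $T$ slots. Suppose that $N$ and $D/\log N$ exceed fixed polynomials in $KT/q$. Then, up to absolute constant factors,
\begin{align}
\frac{\mathcal E}{LR^2}&\asymp\frac1{(KT)^2}+\min\Big\{\frac1{K^2},\frac{\omega}{K^3}\Big\} &&(\nu=1),\label{eq:smooth}\\
\frac{\mathcal E}{LR}&\asymp\frac1{\sqrt{KT}}+\min\Big\{\frac1{\sqrt K},\sqrt{\frac{\omega}{K^3}}\Big\} &&(\nu=0).\label{eq:nonsmooth}
\end{align}
For parameter freezing with $\nu=1$, the error is at least $c\gamma LR^2/K^2$.
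\end{corollary}
\begin{proof}
The lower bounds follow by solving Theorems~\ref{th:lower} and~\ref{th:coord} and \eqref{eq:slots} for $\epsilon$. If $T=1$, or if the first entry attains the minimum, $K$ open slots of the classical method give the upper bound.

Otherwise, let $\epsilon$ be a large constant times the claimed error. If $\epsilon>LR^{1+\nu}$, return the origin. If not, run Algorithm~\ref{alg}, and split every frame longer than $T$ by repeating its open slot. The number of frames becomes at most
\[
1+C(\omega\Lambda^2)^{1/3}+CS/(T-1)\le1+K/2.
\]
Being an integer, it is at most $K$.
\end{proof}

Corollary~\ref{cor:minimax} tells us when freezing is free, in the sense that the error has the same order as with $KT$ unfrozen rounds. For long frames and smooth losses, this happens exactly when $\omega T^2=O(K)$. For nonsmooth losses the condition is $\omega T=O(K^2)$. The admissible frame length thus grows with the length of training. Parameter freezing, in contrast, requires $\gamma T^2=O(1)$ for smooth losses.

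\subsection{Problem Formulation}
We now choose the freezing percentage together with the scheme:
\begin{align}
\mathcal P1:\quad \min_{\gamma,\ \text{scheme}}\ \mathcal L\quad\text{s.t. the scheme is $\epsilon$-accurate.}
\end{align}

\begin{corollary}[Optimal freezing percentage]\label{cor:load}
Let $\kappa\ge256$ and $1-\gamma^*=(\Lambda^2/S^3)^{1/4}$. Assume \eqref{eq:many} at $\gamma^*$, and assume that $D$ is large enough for the converses above. Then Algorithm~\ref{alg} with $\gamma^*$ solves $\mathcal P1$ up to a constant factor and uses $O(S)$ slots. Specifically,
\begin{align*}
\gamma^*&=1-\kappa^{-1/8}, & \mathcal L&=\Theta(\kappa^{3/8}) &&(\nu=1),\\
\gamma^*&=1-\kappa^{-1}, & \mathcal L&=\Theta(\kappa) &&(\nu=0).
\end{align*}
For $\nu=1$, every $\epsilon$-accurate parameter freezing scheme has $\mathcal L=\Omega(\kappa^{1/2})$.
\end{corollary}
\begin{proof}
At $\gamma^*$, Theorem~\ref{th:upper} makes both terms of \eqref{eq:load} $O((\Lambda^2S)^{1/4})$. If $\gamma\le\gamma^*$, then $\mathcal L\ge(1-\gamma^*)T_{\rm tot}$, and we apply \eqref{eq:slots}. If $\gamma>\gamma^*$, the scheme is also a scheme with percentage $\gamma^*$, and we apply Theorem~\ref{th:lower} to $\mathcal L\ge K$. The last claim follows in the same way from Theorem~\ref{th:coord}, with $1/2$ in place of $\gamma^*$.
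\end{proof}

\section{Problem Solution}\label{sec:solution}
The construction has three steps. First, we show that frozen slots give access to one smoothed loss throughout a ball around the anchor. Second, we minimize this loss over the ball within a frame. Third, we accelerate across frames.

\subsection{Problem Transformation}
Let $m=\lfloor(1-\gamma-q/4)D\rfloor$ and $m'=\lfloor qD/4\rfloor$. Put $p=m/D$, $p'=m'/D$, and $\bar\omega=(1-p)/p$. Condition \eqref{eq:many} gives $qD\ge8$, and hence
\begin{align}\label{eq:ranges}
\min\{p,1-p\}\ge\frac q2,\quad p'\ge\frac q8,\quad q\le\bar\omega\le\min\Big\{3\omega,\frac2q\Big\}.
\end{align}

Before training, draw independent uniform rotations $U_n,V_n\in SO(D)$ for all devices. Let $P_n$ project onto the first $m$ columns of $U_n$, and let $b_n$ be its first column. Let $P'_n$ project onto the first $m'$ columns of $V_n$. The active subspace $E_n$ is the sum of the ranges of $P_n$ and $P'_n$, so its dimension is at most $(1-\gamma)D$. The first range is used to move the local model, and the second to estimate its gradient.

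To imitate a displacement $h$ of the global model, a device could move by $P_nh/p$. This is unbiased, but it has mean squared error $\bar\omega\|h\|^2$, and the error acts as a penalty that grows with $\|h\|$. We remove this dependence by adding error on purpose. Given a radius $r$, put $\rho=2\sqrt{\bar\omega}\,r$. For $\|h\|\le2r$, define
\begin{align}\label{eq:pad}
d_n(h)=\frac1pP_nh+\sqrt{\rho^2-\bar\omega\|h\|^2}\;b_n\ \in E_n.
\end{align}
The padded error $z_n=d_n(h)-h$ has nearly the same distribution for every $h$. Below, $\xi$ is uniform on the unit sphere of $\mathbb R^D$.

\begin{lemma}\label{lem:pad}
Fix $h$ with $\|h\|\le2r$, fix $1$-Lipschitz functions $\psi_1,\dots,\psi_N$, and let $\lambda\ge1$. With probability at least $1-2e^{-\lambda D}$,
\begin{align}
\Big|\frac1N\sum_{n=1}^N\big[\psi_n(z_n)-\E\psi_n(\rho\xi)\big]\Big|\le C\rho\sqrt{\frac{\lambda}{q\min\{N,D\}}}.
\end{align}
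Moreover, $\|d_n(h)\|\le3\rho/\sqrt q$ always holds.
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

The devices therefore jointly evaluate the convex function $F_\rho(x)=\E F(x+\rho\xi)$. By Jensen's inequality and Assumption~\ref{as:reg},
\begin{align}\label{eq:sandwich}
F\le F_\rho\le F+L\rho^{1+\nu}.
\end{align}

The failure probability in Lemma~\ref{lem:pad} is exponentially small in $D$. It survives a union bound over all models stored in finite precision, which resolves the dependence of the iterates on the subspaces. Fix $\theta\in(0,1]$ and put $\delta=\theta\sqrt q\,r/4$. Let $\bar x$ denote $x$ rounded to the grid $(\delta/\sqrt D)\mathbb Z^D$, so that $\|\bar x-x\|\le\delta/2$.

In a frame with center $y$, all devices receive the anchor $\bar y$. To query a point $x\in\mathcal B(y,r)$, the server assigns $\tilde w_n=\bar y+d_n(\bar x-\bar y)$ in a frozen slot. From the uploads it computes
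\begin{align}\label{eq:est}
g(x)=\frac1N\sum_{n=1}^N\Big[\nabla F_n(\bar y)+\frac{P'_n}{p'}\big(\nabla F_n(\tilde w_n)-\nabla F_n(\bar y)\big)\Big].
\end{align}

\begin{lemma}\label{lem:oracle}
Let $r\le R$, $\lambda\ge\log(R/\delta)$, and $\min\{N,D\}\ge C\lambda/(q^3\theta^2)$. Put $\chi=\theta L\rho^\nu$. With probability at least $1-e^{-\lambda D}$, the following holds simultaneously for all $x,y,u\in\mathcal B(0,2R)$ with $\|x-y\|\le r$:
\begin{align}\label{eq:cut}
F_\rho(u)\ge F_\rho(x)+\ip{g(x)}{u-x}-\chi(\|u-x\|+r).
\end{align}
On the same event, $\|g(x)-\nabla F_\rho(x)\|\le\chi$ if $\nu=1$, and $\|g(x)\|\le L+\chi$ if $\nu=0$.
\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

In Section~\ref{sec:design} we work on this event and write $f=F_\rho$.

\subsection{Algorithm Design}\label{sec:design}
\subsubsection{Update Per Slot}
A frame with center $y$ has $I$ frozen slots. Write $\mathcal B=\mathcal B(y,r)$, and let $\Pi_{\mathcal B}$ be the projection onto $\mathcal B$. In slot $t$, the server queries a point $x_t\in\mathcal B$ and obtains $g_t=g(x_t)$. The frame returns a point $\hat x\in\mathcal B$ and an averaged gradient $G$.

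For $\nu=0$, it runs the projected subgradient method
\begin{align}\label{eq:sub}
x_1=y,\qquad x_{t+1}=\Pi_{\mathcal B}\Big(x_t-\frac{r}{2L\sqrt I}\,g_t\Big),
\end{align}
and returns $\hat x=\frac1I\sum_tx_t$ and $G=\frac1I\sum_tg_t$.

For $\nu=1$, let $a_t=t/(2L)$, $A_t=\sum_{i\le t}a_i$, and $\hat x_0=c_0=y$. The server runs the accelerated method
\begin{align}\label{eq:acc}
x_t&=(A_{t-1}\hat x_{t-1}+a_tc_{t-1})/A_t,\nonumber\\
c_t&=\Pi_{\mathcal B}\Big(y-\sum_{i\le t}a_ig_i\Big),\\
\hat x_t&=(A_{t-1}\hat x_{t-1}+a_tc_t)/A_t,\nonumber
\end{align}
and returns $\hat x=\hat x_I$ and $G=\sum_ta_tg_t/A_I$.

\begin{proposition}\label{prop:slot}
Let $\mathcal B\subseteq\mathcal B(0,2R)$ and $\eta=2Lr^{1+\nu}I^{-(1+3\nu)/2}$. For every $u\in\mathcal B(0,2R)$,
\begin{align}\label{eq:cert}
f(\hat x)\le{}& f(u)+\ip{G}{y-u}-r\|G\|\nonumber\\
&+\eta+\chi(\|u-y\|+6r).
\end{align}
\end{proposition}
\begin{proof}
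See Appendix C.
\end{proof}

Inequality \eqref{eq:cert} also applies to points far outside the ball. Its negative term $-r\|G\|$ is what allows long steps between frames.

\subsubsection{Update Per Frame}
Frames are grouped into stages, each of which halves a bound $\Delta\ge\epsilon$ on the error. Put
\[
\Delta^\circ=12L(2\sqrt{\bar\omega}R)^{1+\nu},\qquad \theta=\frac1{96\Lambda}.
\]
For a given $\Delta$, set
\begin{align}\label{eq:par}
r&=R\min\{1,(\Delta/\Delta^\circ)^{\frac1{1+\nu}}\},\qquad \tau=(r/R)^{2/3},\nonumber\\
I&=\big\lceil\tau(24LR^{1+\nu}/\Delta)^{\frac2{1+3\nu}}\big\rceil.
\end{align}
With $\sigma=\Delta/12$, these choices give
\begin{align}\label{eq:small}
L\rho^{1+\nu}\le\sigma,\qquad \eta\le\tau\sigma,\qquad 8\chi R\le\sigma.
\end{align}
The first two bounds follow by substitution. The third uses $L\rho^\nu R\le\Lambda\Delta$, which follows from the first bound and $\Delta\ge\epsilon$.

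A stage starts from a model $w^0$ and from $v^0=0$, and it has $K'=\lceil8/\tau\rceil$ frames. Frame $k=0,\dots,K'-1$ has center
\begin{align}
y^k=(1-\tau)w^k+\tau v^k
\end{align}
and returns $(\hat x^k,G^k)$. The server then computes
\begin{align}\label{eq:outer}
\alpha_k&=\min\Big\{1,\frac{\tau\Delta}{r\|G^k\|}\Big\},\qquad \tilde G^k=\alpha_kG^k,\nonumber\\
w^{k+1}&=(1-\alpha_k)w^k+\alpha_k\hat x^k,\\
v^{k+1}&=\Pi_{\mathcal B(0,R)}\Big(v^k-\frac{r^2}{\tau^2\Delta}\tilde G^k\Big),\nonumber
\end{align}
where $\alpha_k=1$ if $G^k=0$. The stage returns $\bar w=\sum_{k<K'}\alpha_kw^k/\Theta$, where $\Theta=\sum_{k<K'}\alpha_k$.

\begin{proposition}\label{prop:frame}
If $\|w^0\|\le2R$ and $F(w^0)-F(w^*)\le\Delta$, then $\|\bar w\|\le2R$ and $F(\bar w)-F(w^*)\le\Delta/2$.
\end{proposition}
\begin{proof}
Note that $r\le\tau R$. If $\|w^k\|\le2R$, then $\|y^k\|\le2R-\tau R$, so $\mathcal B(y^k,r)\subseteq\mathcal B(0,2R)$ and $\|w^{k+1}\|\le2R$. This proves the norm bound by induction.

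Let $\phi_k=f(w^k)-f(w^*)$. By \eqref{eq:sandwich}, $\phi_0\le\Delta+\sigma$ and $\phi_k\ge-\sigma$. Apply \eqref{eq:cert} with $u=(1-\tau)w^k+\tau w^*$. Then $y^k-u=\tau(v^k-w^*)$, and the error terms total at most $\eta+8\chi\tau R\le2\tau\sigma$. Convexity of $f$ gives
\begin{align}\label{eq:step}
\phi_{k+1}\le{}&\phi_k-\tau\alpha_k(\phi_k-2\sigma)\nonumber\\
&+\tau\ip{\tilde G^k}{v^k-w^*}-r\|\tilde G^k\|.
\end{align}
Next, expand $\|v^{k+1}-w^*\|^2$ and sum over $k$. Since $\tau^3R^2=r^2$ and $r\|\tilde G^k\|\le\tau\Delta$,
\begin{align*}
\tau\sum_k\ip{\tilde G^k}{v^k-w^*}
&\le\frac{\tau^3R^2\Delta}{2r^2}+\frac{r^2}{2\tau\Delta}\sum_k\|\tilde G^k\|^2\\
&\le\frac\Delta2+\frac r2\sum_k\|\tilde G^k\|.
\end{align*}
Summing \eqref{eq:step} now yields
\begin{align}
\tau\sum_k\alpha_k(\phi_k-2\sigma)+\frac r2\sum_k\|\tilde G^k\|\le\frac32\Delta+2\sigma\le2\Delta.
\end{align}
At least $K'-\Theta$ frames have $\alpha_k<1$, and each of them has $r\|\tilde G^k\|=\tau\Delta$. With $\bar\phi=\sum_k\alpha_k\phi_k/\Theta$, it follows that
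\[
\Theta(\bar\phi-2\sigma)+(K'-\Theta)\frac\Delta2\le\frac{2\Delta}\tau\le K'\frac\Delta4.
\]
Hence $\bar\phi-2\sigma\le\Delta/4$. By convexity and \eqref{eq:sandwich}, $F(\bar w)-F(w^*)\le\bar\phi+\sigma\le\Delta/2$.
\end{proof}

\begin{algorithm}[t]
\caption{Two-Timescale Training with Padded Subspace Freezing}\label{alg}
\begin{algorithmic}[1]
\STATE Draw the subspaces $E_n$ and set $\Delta=\max\{\epsilon,\Delta^\circ\}$.
\STATE Run one frame with center $0$ and parameters \eqref{eq:par}. Let $\hat w$ be the point it returns.
\WHILE{$\Delta>\epsilon$}
\STATE Set the parameters by \eqref{eq:par}, and set $w^0=\hat w$, $v^0=0$.
\FOR{$k=0,\dots,K'-1$}
\STATE Run the open slot with anchor $\bar y^k$.
\STATE Run $I$ frozen slots using \eqref{eq:est} with \eqref{eq:sub} or \eqref{eq:acc}.
\STATE Update by \eqref{eq:outer}.
\ENDFOR
\STATE Set $\hat w\leftarrow\bar w$ and $\Delta\leftarrow\Delta/2$.
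\ENDWHILE
\STATE Return $\hat w$.
\end{algorithmic}
\end{algorithm}

\subsection{Performance Analysis}\label{sec:perf}
\begin{proof}[Proof of Theorem~\ref{th:upper}]
The algorithm uses at most $C\log(2\Lambda/q)$ radii, all fixed in advance. By \eqref{eq:ranges}, each satisfies $R/r\le C\Lambda/\sqrt q$. Apply Lemma~\ref{lem:oracle} to each radius with $\lambda=C\log(2\Lambda/q)$, which \eqref{eq:many} permits. All these events hold together with probability at least $1-e^{-D}$.

The initial frame has $r=R$ and $\tau=1$. Taking $u=w^*$ in \eqref{eq:cert} and using \eqref{eq:small} gives $f(\hat x)\le f(w^*)+2\sigma$. Its output therefore has error at most $3\sigma\le\Delta$. By Proposition~\ref{prop:frame}, each subsequent stage halves the error bound, so the final error is at most $\epsilon$.

A stage has at most $9/\tau=9(\Delta^\circ/\Delta)^{2/(3+3\nu)}$ frames. These numbers form a geometric sequence. Since $\bar\omega\le3\omega$,
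\[
K\le1+C(\Delta^\circ/\epsilon)^{\frac2{3+3\nu}}\le1+C(\omega\Lambda^2)^{1/3}.
\]
A frame has $1+I\le2+\tau S_\Delta$ slots, where $S_\Delta=(24LR^{1+\nu}/\Delta)^{2/(1+3\nu)}$. Beyond two slots per frame, a stage thus uses at most $9S_\Delta$ slots, as does the initial frame. Summing this second geometric sequence gives the bound $2K+CS$.
\end{proof}

The scheme also tolerates threshold power control of the kind derived in \cite{ouyang}, in which a device drops out of a slot when its channel is poor.

\begin{corollary}[Transmission outage]\label{cor:outage}
Suppose that each frozen-slot upload of device $n$ arrives independently with a known probability $\pi_n\ge\pi$, and that open slots are delivered reliably. If \eqref{eq:many} holds with $\pi^2N$ in place of $N$, the bounds of Theorem~\ref{th:upper} are attained with probability at least $0.9$.
\end{corollary}
\begin{proof}
Use Lemma~\ref{lem:oracle} with $\theta/2$. In \eqref{eq:est}, divide each received correction term by $\pi_n$ and omit the lost ones. Given the past, this changes $g(x)$ by a sum of $N$ independent centered vectors, each of norm at most $CL\rho^\nu/(q^{3/2}\pi N)$.

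By Hoeffding's inequality in Hilbert space \cite{pinelis}, the change exceeds $\chi/2$ with probability at most $2\exp(-c\theta^2q^3\pi^2N)$. The number of slots is polynomial in $\Lambda/q$. A union bound therefore shows that, with probability at least $0.9$, the conclusions of Lemma~\ref{lem:oracle} hold at every query. The rest of the proof is unchanged.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have determined how many frames two-timescale FL needs for convex losses in large networks. The answer has order $1+\min\{S,(\omega\Lambda^2)^{1/3}\}$, and it is attained together with the optimal number of slots. At any fixed freezing percentage, frames can be polynomially long at no cost in the convergence rate, provided that devices freeze random subspaces. For smooth losses, freezing individual parameters cannot achieve this.

The results have clear limits. They concern convex losses and exact local gradients, whereas \cite{ouyang} considers nonconvex training. Our scheme needs about $\Lambda^2$ devices at a fixed $\gamma$, and the best dependence on $N$ remains open. The subspaces are dense, so we claim savings in communication but not in computation. Finally, Theorem~\ref{th:coord} is a worst-case statement and is consistent with the gains that stability-based freezing shows on particular models.

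\appendix
\subsection{Proof of Lemma~\ref{lem:pad}}
We use the following concentration inequality \cite[Thm.~5.17]{meckes}. Equip $SO(D)^N$ with the Haar measure and the $\ell_2$-sum of the Frobenius metrics. If $\Psi$ is $\ell$-Lipschitz on this space, then
\begin{align}\label{eq:conc}
\Pr\{|\Psi-\E\Psi|\ge t\}\le2\exp\Big(-\frac{(D-2)t^2}{24\ell^2}\Big).
\end{align}

Since $\bar\omega\|h\|^2\le\rho^2$, \eqref{eq:ranges} gives
\[
\|h\|/p\le\rho/\sqrt{p(1-p)}\le2\rho/\sqrt q.
\]
This proves $\|d_n(h)\|\le3\rho/\sqrt q$. It also shows that $U_n\mapsto z_n$ is Lipschitz with constant $2\|h\|/p+\rho\le5\rho/\sqrt q$. Hence $\frac1N\sum_n\psi_n(z_n)$ has Lipschitz constant $5\rho/\sqrt{qN}$. By \eqref{eq:conc}, it lies within $C\rho\sqrt{\lambda/(qN)}$ of its mean with the stated probability.

It remains to show, with the device index omitted, that
\begin{align}\label{eq:bias}
|\E\psi(z)-\E\psi(\rho\xi)|\le C\rho/\sqrt{qD}.
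\end{align}
If $h=0$, then $z=\rho b$ has exactly the law of $\rho\xi$. Otherwise, put
\[
\hat h=\frac h{\|h\|},\quad t=\|P\hat h\|^2,\quad \beta=\ip{b}{\hat h},\quad s=\sqrt{\rho^2-\bar\omega\|h\|^2}.
\]
The variable $t$ has a beta distribution with mean $p$ and variance $2p(1-p)/(D+2)$, and $\E\beta^2=1/D$. Using $Pb=b$, we compute
\begin{align*}
\ip{z}{\hat h}&=\|h\|(t-p)/p+s\beta,\\
\|z\|^2-\rho^2&=\|h\|^2(\bar\omega^2-1)(t-p)+2s\bar\omega\|h\|\beta.
\end{align*}
Now $\|h\|^2\le\rho^2/\bar\omega$ and $|\bar\omega-1/\bar\omega|\le1/(p(1-p))$. Therefore
\[
\E|\ip{z}{\hat h}|\le\frac{3\rho}{\sqrt D},\qquad
\E\big|\|z\|-\rho\big|\le\frac{\E\big|\|z\|^2-\rho^2\big|}{\rho}\le\frac{C\rho}{\sqrt{qD}}.
\]

The law of $z$ is invariant under rotations that fix $\hat h$. Thus the direction $\zeta$ of its component orthogonal to $\hat h$ is uniform on the unit sphere of $\hat h^\perp$. Moreover,
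\[
\|z-\rho\zeta\|\le2|\ip{z}{\hat h}|+\big|\|z\|-\rho\big|.
\]
The same two facts hold for $\rho\xi$, for which the right-hand side has mean at most $2\rho/\sqrt D$. Comparing both expectations in \eqref{eq:bias} with $\E\psi(\rho\zeta)$ completes the proof.

\subsection{Proof of Lemma~\ref{lem:oracle}}
The grid cells that meet $\mathcal B(0,2R)$ lie in $\mathcal B(0,3R)$. By comparing volumes, their number is at most $(13R/\delta)^D\le e^{3\lambda D}$. Fix a $1/2$-net of the unit sphere with at most $5^D\le e^{2\lambda D}$ points.

Each estimate below is applied with $11\lambda$ in place of $\lambda$. A union bound over the grid points and net points involved then leaves a failure probability of at most $e^{-\lambda D}$. For grid points $\bar x,\bar y$ with $\|\bar x-\bar y\|\le2r$, write $\tilde w_n=\bar x+z_n$ and
\[
g^\circ=\frac1N\sum_n\nabla F_n(\bar x+z_n).
\]

\emph{Upload error.} Condition on $U_1,\dots,U_N$. The vectors $\nabla F_n(\tilde w_n)-\nabla F_n(\bar y)$ are then fixed, and by Lemma~\ref{lem:pad} their norms are at most $3L\rho^\nu/\sqrt q$. For a unit vector $v$, the function $\ip{v}{g(x)-g^\circ}$ of $V_1,\dots,V_N$ has mean zero, because $\E P'_n=p'\,\mathrm{Id}$. Its Lipschitz constant is at most $48L\rho^\nu/\sqrt{q^3N}$. Applying \eqref{eq:conc} over the net gives
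\begin{align}\label{eq:read}
\|g(x)-g^\circ\|\le CL\rho^\nu\sqrt{\lambda/(q^3N)}\le\chi/3.
\end{align}

\emph{Smooth losses.} Apply Lemma~\ref{lem:pad} to $\psi_n(z)=\ip{v}{\nabla F_n(\bar x+z)}/L$ for each $v$ in the net. This gives $\|g^\circ-\nabla F_\rho(\bar x)\|\le\chi/3$. Since $\rho\ge2\sqrt q\,r$, replacing $\bar x$ by $x$ costs at most $L\delta\le\chi/3$. Thus $\|g(x)-\nabla F_\rho(x)\|\le\chi$, and \eqref{eq:cut} follows from convexity.

\emph{Nonsmooth losses.} Some subgradients of the $F_n$ at $w^*$ average to zero. By Assumption~\ref{as:reg}, $\|g^\circ\|\le L$, and $F$ and $F_\rho$ are $L$-Lipschitz. Together with \eqref{eq:read}, this proves the bound on $\|g(x)\|$.

For a grid point $\bar u$, the function
\[
\psi_n(z)=[F_n(\bar u+z)-F_n(\bar x+z)]/L
\]
is $1$-Lipschitz, since any two subgradients of $F_n$ differ by at most $L$. Convexity gives $L\psi_n(z_n)\ge\ip{\nabla F_n(\bar x+z_n)}{\bar u-\bar x}$. Average over $n$ and apply Lemma~\ref{lem:pad}, using $\rho\le3r/\sqrt q$. We obtain
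\[
F_\rho(\bar u)-F_\rho(\bar x)\ge\ip{g^\circ}{\bar u-\bar x}-\chi r/2.
\]
Replacing $\bar u,\bar x$ by $u,x$ costs at most $2L\delta\le\chi r/2$. Replacing $g^\circ$ by $g(x)$ costs at most $\chi\|u-x\|$. This proves \eqref{eq:cut}.

\subsection{Proof of Proposition~\ref{prop:slot}}
Let $\ell_t(u)=f(x_t)+\ip{g_t}{u-x_t}$. Let $\bar\ell$ be the average of the $\ell_t$ with the weights that define $G$. We first show that
\begin{align}\label{eq:gap}
f(\hat x)\le\min_{\mathcal B}\bar\ell+\eta+4\chi r.
\end{align}

For $\nu=0$, we have $\|g_t\|\le2L$. Expanding $\|x_{t+1}-u\|^2$ and summing gives $\frac1I\sum_t\ip{g_t}{x_t-u}\le2Lr/\sqrt I$ for every $u\in\mathcal B$. Convexity of $f$ then yields \eqref{eq:gap}.

For $\nu=1$, the point $c_t$ minimizes $\frac12\|u-y\|^2+\sum_{i\le t}a_i\ell_i(u)$ over $\mathcal B$. Denote the minimum by $\Omega_t$, with $\Omega_0=0$. By strong convexity,
\[
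\Omega_t-\Omega_{t-1}\ge a_t\ell_t(c_t)+\tfrac12\|c_t-c_{t-1}\|^2.
\]
Smoothness, convexity, and $\|g_t-\nabla f(x_t)\|\le\chi$ give
\begin{align*}
f(\hat x_t)&\le\ell_t(\hat x_t)+\tfrac L2\|\hat x_t-x_t\|^2+\chi\|\hat x_t-x_t\|,\\
\ell_t(\hat x_{t-1})&\le f(\hat x_{t-1})+\chi\|\hat x_{t-1}-x_t\|.
\end{align*}
From \eqref{eq:acc},
\begin{align*}
A_t(\hat x_t-x_t)&=a_t(c_t-c_{t-1}),\\
A_{t-1}(x_t-\hat x_{t-1})&=a_t(c_{t-1}-x_t),
\end{align*}
and both vectors have norm at most $2ra_t$. Also $La_t^2\le A_t$. Combining these facts,
\[
A_tf(\hat x_t)-A_{t-1}f(\hat x_{t-1})\le\Omega_t-\Omega_{t-1}+4\chi ra_t.
\]
Sum over $t$, and use $\Omega_I\le r^2/2+A_I\min_{\mathcal B}\bar\ell$ and $A_I\ge I^2/(4L)$. This gives \eqref{eq:gap}.

Finally, $\min_{\mathcal B}\bar\ell=\bar\ell(u)+\ip{G}{y-u}-r\|G\|$. Averaging \eqref{eq:cut} gives $\bar\ell(u)\le f(u)+\chi(\|u-y\|+2r)$. Substituting both into \eqref{eq:gap} proves \eqref{eq:cert}.

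\subsection{Proof of Theorem~\ref{th:lower}}
We use two standard facts about a uniform unit vector $u$ in a $d$-dimensional space \cite{vershynin}. First, $\Pr\{|\ip{u}{v}|>t\|v\|\}\le2e^{-dt^2/2}$ for fixed $v$. Second, a $1$-Lipschitz function of $u$ exceeds its mean by $t$ with probability at most $2e^{-cdt^2}$.

\begin{lemma}\label{lem:angle}
Let $E$ be a fixed subspace of dimension at most $(1-\gamma+q/4)d$. With probability at least $1-2e^{-cq^2d}$, every $x\in E$ satisfies
\[
|\ip{u}{x}|\le\frac2{\sqrt\omega}\,\|x-\ip{u}{x}u\|.
\]
\end{lemma}
\begin{proof}
Let $t$ be the squared norm of the projection of $u$ onto $E$. It is a $2$-Lipschitz function of $u$ with mean $\dim E/d$. With the stated probability, $t\le1-\gamma+q/2$, and then $t/(1-t)\le3/\omega$. The claim follows from $\ip{u}{x}^2\le t\|x\|^2$.
\end{proof}

\emph{Construction.} Fix an integer $J\ge2$, and let $u_1,\dots,u_J$ be a uniformly random orthonormal family. Put
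\begin{align*}
\varrho&=\min\{\sqrt\omega/16,J\}, & B&=4J/\varrho,\\
M&=\max\{B/\varrho,4\}, & \mu&=1/(2BJ).
\end{align*}
Then $B\ge4$, $B\mu\le1/2$, and $\mu\varrho\le1/8$. For $j\le J$, define
\begin{align}
W_j(y)&=\max\{\ip{s}{y}:\|s\|\le1,\ |\ip{s}{u_i}|\le\mu\ \ \forall i\le j\},\nonumber\\
\Phi_j(y)&=\max\Big\{\max_{i\le j}\big(-\ip{u_i}{y}-i\big),\ BW_j(y)-3J,\ -2J\Big\},\nonumber\\
f_j(x)&=\min_y\Big\{\Phi_j(y)+\frac M2\|x-y\|^2\Big\}.\label{eq:env}
\end{align}
We call the affine pieces links and the piece containing $W_j$ the wall. The Moreau envelope $f_j$ is convex, $M$-smooth, and $B$-Lipschitz, and it depends only on $u_1,\dots,u_j$.

At $y^*=2J\sum_iu_i$ we have $BW_J(y^*)\le2B\mu J^2=J$. Hence $y^*$ minimizes both $\Phi_J$ and $f_J$, the minimum value is $-2J$, and $\|y^*\|=2J^{3/2}$.

\emph{A simulated run.} Fix the random seed of a scheme with $K\le J-1$ frames. Treat its output as an anchor in frame $K+1$. Run the scheme while answering all queries of frame $j$ with the value and gradient of $f_j$. In this run, the anchors and subspaces of frame $j$ depend only on $u_1,\dots,u_{j-1}$, and its queries depend only on $u_1,\dots,u_j$.

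Consider a query $x$ of frame $j$. Let $y$ be the minimizer in \eqref{eq:env}, and let $\perp$ denote projection orthogonal to $u_1,\dots,u_j$. The gradient $g=M(x-y)$ is a convex combination of subgradients of the maximal pieces of $\Phi_j$ at $y$. These can be taken among $-u_1,\dots,-u_j$, $0$, and $Bs$, where $s$ attains $W_j(y)$. Both $y$ and $s$ are determined by $u_1,\dots,u_j$.

We claim that, with probability at least $3/4$, every query satisfies
\begin{align}
&|\ip{u_j}{x}|\le2\|x_\perp\|/\sqrt\omega,\label{eq:ev1}\\
&|\ip{u_i}{y}|\le\mu\|y_\perp\|\ \text{ and }\ |\ip{u_i}{s}|\le\mu\quad\text{for all } i>j.\label{eq:ev2}
\end{align}
For \eqref{eq:ev1}, project the queries of one device in frame $j$ orthogonally to $u_1,\dots,u_{j-1}$. They lie in a linear subspace of dimension at most $(1-\gamma)D+1$ that is fixed before $u_j$ is drawn. Lemma~\ref{lem:angle} applies with $d=D-j+1$. For \eqref{eq:ev2}, each $u_i$ with $i>j$ is conditionally uniform on the unit sphere orthogonal to $u_1,\dots,u_j$. Since $\mu\ge\sqrt q/(128J^2)$, a union bound over the queries proves the claim under \eqref{eq:dim} whenever $J\le S$.

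\emph{Each frame reveals at most one link.} On this event we show that
\begin{align}\label{eq:dom}
\Phi_j(y)\ge\max\{-j-\tfrac12,\ -j-1+\mu\|y_\perp\|\}.
\end{align}
The form of $g$ gives $|\ip{u_j}{x-y}|\le1/M\le1/4$ and $\|x_\perp-y_\perp\|\le B/M\le\varrho$. There are two cases.
\begin{itemize}
\item If $\|y_\perp\|\le\varrho$, then \eqref{eq:ev1} gives $|\ip{u_j}{y}|\le4\varrho/\sqrt\omega+1/4\le1/2$. Link $j$ has value at least $-j-1/2$, and $\mu\|y_\perp\|\le1/8$.
\item If $\|y_\perp\|>\varrho$, then $W_j(y)\ge\|y_\perp\|$. The wall has value at least $B\|y_\perp\|-3J\ge B\|y_\perp\|/4\ge\mu\|y_\perp\|$.
\end{itemize}
In both cases \eqref{eq:dom} holds.

By \eqref{eq:ev2} and \eqref{eq:dom}, no link $i>j$ exceeds $\Phi_j(y)$ at $y$. By \eqref{eq:ev2}, the vector $s$ is also feasible in the definition of $W_J$. As $W_J\le W_j$, we get $W_J(y)=W_j(y)$ and $s\in\partial W_J(y)$. Consequently $\Phi_J(y)=\Phi_j(y)$ and $g\in\partial\Phi_J(y)$.

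Thus $y$ is also the minimizer defining $f_J(x)$, and $f_J$ and $f_j$ have the same value and gradient at $x$. By induction over the queries, the simulated run is the true run on $f_J$. Applied to the output, \eqref{eq:dom} gives $f_J(\hat w)\ge-J-1/2$, so the error is at least $J/2$. Averaging over the seed shows that, for some fixed $u_1,\dots,u_J$, the scheme has this error with probability at least $3/4$.

\emph{Scaling.} Give every device the loss
\begin{align}\label{eq:scale}
F(w)=\frac{4\epsilon}Jf_J\Big(\frac{2J^{3/2}}Rw\Big).
\end{align}
Assumption~\ref{as:dist} holds, and the error above becomes at least $2\epsilon$. Assumption~\ref{as:reg} holds for $\nu=1$ if $16J^2M\le\kappa$, and for $\nu=0$ if $16\sqrt JB\le\kappa$. Since
\[
M=\max\{1024J/\omega,4\},\qquad B=\max\{64J/\sqrt\omega,4\},
\]
the relevant condition is met by $J=\lfloor c\min\{S,(\omega\Lambda^2)^{1/3}\}\rfloor$. Hence $K\ge J$ if $J\ge2$. If $J<2$, the theorem follows from $K\ge1$.

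\subsection{Proof of Theorem~\ref{th:coord}}
Here each link occupies its own hidden group of parameters and carries its own penalty.

\emph{Construction.} Let
\begin{align*}
J&=\lfloor\sqrt{\gamma\kappa/512}\rfloor, & M&=32/\gamma,\\
\mu&=1/(2MJ^2), & b&=\lfloor qD/(16J)\rfloor,
\end{align*}
where we may assume $J\ge2$. Draw disjoint uniformly random sets $\mathcal G_1,\dots,\mathcal G_J\subset\{1,\dots,D\}$ of size $b$. Draw $u_i$ uniformly from the unit vectors supported on $\mathcal G_i$. Let $\mathcal O_i$ be the complement of $\mathcal G_1\cup\dots\cup\mathcal G_{i-1}$. For $i\le j$, define
\[
\varphi_{i,j}(y)=-\ip{u_i}{y}-i+\frac M2\Big[\|y_{\mathcal O_i}\|^2-\sum_{l=i}^j\big(|\ip{u_l}{y}|-\mu\big)_+^2\Big].
\]
The bracket equals the squared norm of the component of $y_{\mathcal O_i}$ orthogonal to $u_i,\dots,u_j$, plus $\sum_lH(\ip{u_l}{y})$. Here $H(t)=t^2-(|t|-\mu)_+^2$ is convex and differentiable, with $0\le H(t)\le2\mu|t|$ and $|H'|\le2\mu$. Hence $\varphi_{i,j}$ is convex.

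Let $\Phi_j=\max_{i\le j}\varphi_{i,j}$ on $\mathcal B(0,2J^{3/2})$, and let $\Phi_j=+\infty$ elsewhere. Define $f_j$ by \eqref{eq:env}. It is convex and $M$-smooth, and it depends only on the first $j$ pairs $(\mathcal G_i,u_i)$. The function $f_J$ has a minimizer in this ball. Evaluating at $2J\sum_iu_i$ gives
\[
\min f_J\le-2J-1+2M\mu J^2=-2J.
\]

\emph{A simulated run.} Simulate a scheme with $K\le J-1$ frames as in Appendix D. The masks of frame $j$ are then fixed before $\mathcal G_j$ is drawn. Each mask activates at most a fraction $1-\gamma+q/8$ of $\mathcal O_j$. By Hoeffding's inequality for sampling without replacement \cite{hoeffding}, it activates at most $(1-\gamma+q/4)b-1$ coordinates of $\mathcal G_j$, except with probability $e^{-cq^2b}$.

The restrictions to $\mathcal G_j$ of the queries of that device therefore lie in a linear subspace to which Lemma~\ref{lem:angle} applies with $d=b$. In addition, the minimizer $y$ for a query of frame $j$ has norm at most $2J^{3/2}$ and does not depend on later pairs. For $l>j$, it follows that
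\[
\Pr\{|\ip{u_l}{y}|\ge\mu\}\le2\exp\big(-b\mu^2/(8J^3)\big).
\]
Under \eqref{eq:dim}, a union bound shows that, with probability at least $3/4$, every query satisfies the conclusion of Lemma~\ref{lem:angle} on $\mathcal G_j$ and has $|\ip{u_l}{y}|<\mu$ for all $l>j$.

\emph{Each frame reveals at most one link.} The optimality condition for $y$ is $M(x-y)=g+\lambda y$, where $\lambda\ge0$ and $g$ is a convex combination of the gradients $\nabla\varphi_{i,j}(y)$, $i\le j$. Thus
\[
x'=y+\frac g{M+\lambda}
\]
is a positive multiple of $x$, and it satisfies the same angle bound.

Let $z$ be the component of $y_{\mathcal G_j}$ orthogonal to $u_j$. On $\mathcal G_j$, each $\nabla\varphi_{i,j}(y)$ equals $Mz$ plus a multiple of $u_j$ of norm at most $1+M\mu\le2$. Hence the component of $x'_{\mathcal G_j}$ orthogonal to $u_j$ has norm at most $2\|z\|$, and $|\ip{u_j}{x'-y}|\le2/M$. Lemma~\ref{lem:angle} now gives $\ip{u_j}{y}\le4\|z\|/\sqrt\omega+2/M$. Since $\omega\ge\gamma$,
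\begin{align*}
\varphi_{j,j}(y)-\frac M2\|y_{\mathcal O_{j+1}}\|^2
&\ge-j-\frac2M-\frac{4\|z\|}{\sqrt\omega}+\frac M2\|z\|^2\\
&\ge-j-\frac2M-\frac8{M\omega}\ \ge\ -j-\frac12.
\end{align*}
On the other hand, every $i>j$ satisfies
\[
\varphi_{i,J}(y)\le\mu-j-1+\frac M2\|y_{\mathcal O_{j+1}}\|^2<\varphi_{j,j}(y).
\]
For $i\le j$, the functions $\varphi_{i,J}$ and $\varphi_{i,j}$ agree near $y$, because $|\ip{u_l}{y}|<\mu$ for $l>j$. Therefore $\Phi_J=\Phi_j$ near $y$. By convexity, $y$ is also the minimizer defining $f_J(x)$, so $f_J$ and $f_j$ have the same value and gradient at $x$.

As in Appendix D, the simulated run is the true run, and its output has $f_J(\hat w)\ge-J-1/2$. Rescale by \eqref{eq:scale}. The resulting loss is admissible because $16J^2M\le\kappa$, and the error is at least $2\epsilon$ with probability at least $3/4$. Hence every $\epsilon$-accurate parameter freezing scheme has $K\ge J$.

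\end{document}
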